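# Dictionary ℓ₀ Minimization on Grids: Polynomial-Time Approximation Stops at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following problem. Given a separable loss $f$ on signals with $p$ entries arranged in a $K$ dimensional grid, how well can one solve
$$\min_\theta\ f(\theta)+\lambda\|D\theta\|_0,$$
where $D$ is the total variation matrix? This is the Potts model, and it is the problem that the dictionary LASSO relaxes. It is NP-hard, and the standard polynomial-time guarantee loses a factor 2 in the penalty. This paper determines the time needed to replace 2 by $1+\varepsilon$. Specifically, we show 1) for every fixed $K\le4$ and $\varepsilon>0$, polynomial time suffices, for any loss and any number of labels; and 2) for every fixed $K\ge5$ and small fixed $\varepsilon$, the optimal running time is $\exp\{(\log p)^{(K-2)/2+o(1)}\}$, already for three labels. The lower bound assumes only that 3SAT formulas of length $k$ cannot be decided in time $\exp(k^{1-\delta})$ for any $\delta>0$. Both bounds come from one quantity: a cross section of a signal can be described, accurately enough, by about $(\log p)^{(K-2)/2}$ bits. For $K\le4$ we also obtain an approximation scheme for the sparsity-constrained problem with $O(s\log(ep/s))$ Gaussian measurements.

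## 1 Introduction

A signal that is sparse under a linear transformation $D$ is usually recovered by $\ell_1$ relaxation. Liu, Yuan and Ye (2013) begin with the model
$$\min_\theta\ \tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_0,\tag{1}$$
set it aside as NP-hard, and analyze its relaxation, the dictionary LASSO. Their guarantees depend on the condition number of $D$. That number is unbounded for one of their main examples, the total variation matrix of a $K$ dimensional signal. NP-hardness, however, only concerns exact solutions. We ask how closely the $\ell_0$ model itself can be solved in this example.

Formally, let $V=\{0,\dots,N-1\}^K$ and $p=N^K$. Let $\|D\theta\|_0$ be the number of grid edges whose endpoints have different values, which we call *jumps*. Given a set $\mathcal L$ of $L$ labels and arbitrary rational numbers $f_v(i)$ for $v\in V$ and $i\in\mathcal L$, consider
$$\min_{\theta\in\mathcal L^V}\ f(\theta)+\lambda\|D\theta\|_0,\qquad f(\theta)=\sum_{v\in V}f_v(\theta_v).\tag{2}$$
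Several familiar problems have this form.

- **Change point detection.** Take $f_v(i)=\frac12(i-c_v)^2$ on the observed entries and $f_v=0$ elsewhere. This is (1) with a sampling matrix $\Phi$.
- **Segmentation.** With a negative log-likelihood as loss, (2) is the Potts model. Images have $K=2$, volumes have $K=3$, and moving volumes have $K=4$.
- **Compressive sensing.** Each step of iterative hard thresholding for (1) is an instance of (2) or of its constrained version.

We call $\hat\theta$ an *$\varepsilon$-minimizer* if
$$f(\hat\theta)+\lambda\|D\hat\theta\|_0\le f(\theta)+(1+\varepsilon)\lambda\|D\theta\|_0\qquad\text{for all }\theta.\tag{3}$$
For nonnegative losses, (3) implies approximation ratio $1+\varepsilon$. Unlike a ratio, it is unchanged when a constant is added to the loss, so it remains informative when noise dominates the objective. The $\alpha$-expansion algorithm has exactly this guarantee with $\varepsilon=1$, and the known recovery theorems for that algorithm rest on it.

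This paper finds the complexity of (3) for small $\varepsilon$. We show 1) an $\varepsilon$-minimizer can be computed in time $(pL)^{O(1)}\exp\{O((\log p)^{(K-2)/2})\}$, which is polynomial for $K\le4$; and 2) for $K\ge5$, any improvement of the exponent $(K-2)/2$ would decide 3SAT in time $\exp(k^{1-\delta})$ for some $\delta>0$. Unless that is possible, the problem has a polynomial-time approximation scheme if and only if $K\le4$.

### 1.1 Notations and Assumptions

Throughout, $K\ge2$ is fixed, $N,L\ge2$, $\lambda>0$, $0<\varepsilon<1$, and $d=K-1$. The letter $C$ denotes constants that depend only on $K$, unless stated otherwise. Running times count arithmetic operations.

Cubes are axis-parallel, and $\Lambda B$ is the cube $B$ dilated by $\Lambda$ about its center. For $E\subset\mathbb R^d$, $|E|$ is its volume and $\mathrm{Per}(E;U)$ is the area of $\partial E\cap U$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

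Our lower bound is an unconditional reduction. To read it as an impossibility result we use the Satisfiability Hypothesis of Stearns and Hunt (1990).

**Assumption 1.** There is no $\delta>0$ for which 3SAT formulas of length $k$ can be decided in time $\exp(O(k^{1-\delta}))$.

This is weaker than the exponential time hypothesis. We avoid the latter because refutations of it have recently been claimed; see the discussion in Bartlmae (2026).

### 1.2 Related Work

Problem (2) is exactly solvable for $K=1$ by dynamic programming, and for two labels by a minimum cut (Greig, Porteous and Seheult, 1989). Boykov, Veksler and Zabih (2001) proved that it is NP-hard in general and introduced $\alpha$-expansion. Kleinberg and Tardos (2002) obtained the same factor 2 by linear programming. To our knowledge, this is the best published factor on grids when the number of labels is unrestricted.

Wang (2014) gave approximation schemes for *maximizing* nonnegative potentials on sparse graphs. Their error is proportional to the total objective, so they say little when jumps are rare. Li, Shekhovtsov and Huber (2016) proved inapproximability on planar graphs for general pairwise terms. Their result does not apply to the Potts penalty.

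Giryes et al. (2014) analyzed greedy recovery for a general $D$, assuming access to near-optimal projections. Fan and Guan (2018) and Xu and Fan (2021) used $\alpha$-expansion to obtain optimal orders of risk and of the number of measurements on graphs. We do not improve those orders. What Theorem 3 adds is that the sparsity and the residual are both within $1+\varepsilon$ of the combinatorial optimum.

Our algorithm uses the randomly shifted dissection of Arora (1998). The difficulty is to describe a signal on the faces of the dissection. Recording a boundary at relative resolution $1/\log p$ takes roughly $(\log p)^{K-2}$ bits, which is affordable only for $K\le3$. Our contribution is to halve this exponent and to show that it cannot be reduced further.

Several ideas in the proofs come from elsewhere. Square summability of flatness over scales goes back to Dorronsoro (1985) and Jones (1990). Measuring flatness by short intervals on lines is the approach of Cheeger, Kleiner and Naor (2011). Our code has the length of the classical entropy bounds for two derivatives and for convex sets (Birman and Solomyak, 1967; Bronshtein, 1976). The reduction uses short PCPs (Dinur, 2007; Ben-Sasson and Sudan, 2008), the grid embedding of de Berg et al. (2018), and the usual reparametrization of pairwise energies (see Werner, 2007).

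### 1.3 Organization

Section 2 replaces (2) by a problem that dynamic programming can solve. Section 3 states the main results. Section 4 bounds the quantity that controls the running time, and Section 5 concludes. All proofs are in the appendices.

## 2 Simplification

Let $J=\lceil\log_2N\rceil$. For a *shift* $\zeta\in\{0,\dots,2^J-1\}$, translate $V$ by $(\zeta,\dots,\zeta)$ inside $\{0,\dots,2^{J+1}-1\}^K$, and subdivide this cube dyadically. A *wall of level $j$* is the common face of two sibling cubes of side $2^j$. It is a $d$ dimensional array of side $2^j$. Every grid edge crosses exactly one wall. For a uniformly random shift, a given edge crosses a wall of level $j$ with probability at most $2^{-j}$.

A *pattern* is a labeling of a wall. A choice $\pi$ of one pattern per wall gives a label $\pi_e$ to each edge $e$ of $V$. Define
$$S(\theta,\pi)=\sum_{v\in V}\ \sum_{e\ni v}\mathbf 1[\theta_v\ne\pi_e].$$
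Let $e^-$ be the endpoint of $e$ with the smaller coordinate. The triangle inequality gives
$$\|D\theta\|_0\le S(\theta,\pi)\le\|D\theta\|_0+2\,\#\{e:\pi_e\ne\theta_{e^-}\}.\tag{4}$$
Restrict the patterns of level $j$ to a family $\Pi_j$. We obtain the simplified problem
$$\min_{\zeta,\theta,\pi}\ f(\theta)\qquad\text{s.t.}\quad S(\theta,\pi)\le b.\tag{5}$$

**Lemma 1.** Suppose that each $\Pi_j$ has at most $P$ members, and that an entry of a member can be evaluated in time $P^C$. Then (5) can be solved for all $b$ in time $(pP)^C$.

It remains to find small families for which the last term of (4) is small.

## 3 Main Results

**Theorem 1.** There is a deterministic algorithm that computes, for every integer $s\ge0$, a signal $\hat\theta_s\in\mathcal L^V$ with
$$\|D\hat\theta_s\|_0\le(1+\varepsilon)s,\qquad f(\hat\theta_s)\le\min\{f(\theta):\|D\theta\|_0\le s\}.$$
For each $\lambda$, the best of these signals is an $\varepsilon$-minimizer. The running time is
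$$p^C\exp\Big\{C\varepsilon^{1-K}\Big((\log p)^{(K-2)/2}+\log(L\log p)\Big)\Big\}.$$

**Theorem 2.** For each $K\ge5$ there is $\varepsilon_K>0$ with the following property. A 3SAT formula of length $k$ can be transformed, in time polynomial in $k$ and $p$, into an instance of (2) with three labels, $\lambda=1$, bounded half-integer losses, and
$$\log p\le k^{2/(K-2)}(\log k)^{O(1)}.$$
The objective value of any $\varepsilon_K$-minimizer of this instance determines whether the formula is satisfiable.

We discuss the two ranges of $K$ separately.

### 3.1 Low Dimensional Case $K\le4$

Here Theorem 1 takes time $(pL)^{C\varepsilon^{1-K}}$. Since the number of labels may be polynomial, real-valued signals are covered as well.

**Theorem 3.** Fix $K\le4$ and $\varepsilon$.

(a) For the change point problem over $\theta\in\mathbb R^V$, with any set of observed entries, an $\varepsilon$-minimizer can be computed in polynomial time.

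(b) Let $1\le s\le p$, and let $\Phi\in\mathbb R^{n\times p}$ be Gaussian with $n\ge C\varepsilon^{-2}s\log(ep/s)$. With probability at least $1-2\exp(-\varepsilon^2n/C)$, for every $c\in\mathbb R^n$ and $\eta\in(0,1)$ one can compute, in time polynomial in $n$, $p$ and $1/\eta$, a signal with
$$\|D\hat\theta\|_0\le(1+\varepsilon)s,\qquad\|\Phi\hat\theta-c\|^2\le(1+\varepsilon)\min_{\|D\theta\|_0\le s}\|\Phi\theta-c\|^2+\eta\|c\|^2.$$
Suppose also that $c=\Phi\theta^*+w$ with $\|D\theta^*\|_0\le s$. Let $w$ be independent of $\Phi$, with independent centered entries of sub-Gaussian norm at most $\Delta$. Then, outside a further event of probability $\exp(-s\log(ep/s))$,
$$\|\hat\theta-\theta^*\|\le C\Delta\sqrt{\frac{s\log(ep/s)}n}+C\sqrt{\frac\eta n}\,\|c\|.$$

This is the rate that Liu, Yuan and Ye prove for well-conditioned dictionaries. No condition number appears here.

### 3.2 High Dimensional Case $K\ge5$

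Suppose that $\varepsilon_K$-minimizers can be computed in time $\exp(O((\log p)^\tau))$ with $\tau\ge1$. By Theorem 2, 3SAT can then be decided in time $\exp(k^{2\tau/(K-2)+o(1)})$. For example, a polynomial-time scheme for $K=5$ would give time $\exp(k^{2/3+o(1)})$. Together with Theorem 1, this gives the following.

**Corollary 1.** Under Assumption 1, $\varepsilon$-minimizers of (2) can be computed in polynomial time for every fixed $\varepsilon$ if and only if $K\le4$. For $K\ge5$, fixed $\varepsilon\le\varepsilon_K$ and $L=3$, the least $\tau$ for which time $\exp(O((\log p)^\tau))$ suffices is $(K-2)/2$.

The lower bound holds for least squares with three prescribed colors. Indeed, take the unit vectors $e_0,e_1,e_2$ of $\mathbb R^3$ as colors and put $c_v=-(f_v(0),f_v(1),f_v(2))$. Then $\frac12\|e_i-c_v\|^2-f_v(i)$ does not depend on $i$.

## 4 The Code Length of a Wall

The running time in Lemma 1 is governed by $\log P$, the number of bits in a pattern. We first explain its size informally.

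Suppose a boundary bends by an angle $\beta_j$ at scale $2^j$. Its area grows by a fraction of about $\sum_j\beta_j^2$, so bounded area allows $\beta_j\approx J^{-1/2}$ at all $J$ scales. Describing the boundary on each wall by $M^{d-1}$ flat pieces loses a fraction $\beta_j/M$ per scale, and $\sqrt J/M$ in total. This suggests $M\approx\sqrt J$, that is, $J^{(K-2)/2}$ pieces. For $K=4$ we can afford only a constant number of bits per piece, although the boundary may be arbitrarily irregular.

We now give the precise statement. A *lattice set* $E\subset\mathbb R^d$ is a union of cells of an axis-parallel cubic lattice. The *color* of a point $z$ is $u(z)=\mathbf 1_E(z)$. A *run* is a maximal line segment of one color, and $\ell(z,\omega)$ is the length of the run through $z$ in direction $\omega$. Let $\sigma$ be the sum of the uniform probability measures on the unit spheres of all nonzero coordinate subspaces of $\mathbb R^d$. Define the volume of short runs by
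$$\nu_h(U)=\int\big|\{z\in U:\ell(z,\omega)\le h\}\big|\,d\sigma(\omega).$$
It vanishes for a half-space.

**Theorem 4.** There is a constant $\Lambda=\Lambda(d)$ with the following property. Let $R\ge2$ be a power of two, $M=R^{2d+1}$, $H=R^{-2d}$, and $Q=[0,1)^d$. There is a decoder, running in time $M^C$, that maps words of $C(M^{d-1}+\log M)$ bits to unions of grid cubes of side $M^{-3}$ in $Q$. For every lattice set $E$, some decoded set $W$ satisfies
$$|(E\cap Q)\triangle W|\le C\delta,\qquad\delta:=M^{-2}+\sum_{h\in\{1,H,1/M\}}\frac{\nu_{\Lambda h}(\Lambda Q)}h.$$

When this bound is summed over all scales, the terms with $\nu$ add up to a constant times the perimeter. Only the term $M^{-2}$ is paid $J$ times.

The lower bound realizes the extreme case of the informal picture. A surface bends by about $J^{-1/2}$ at each of $J$ scales, and at each scale its bends spell out an assignment to about $J^{(K-2)/2}$ variables.

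## 5 Conclusion and Future Work

This paper studies the $\ell_0$ model behind the dictionary LASSO for the total variation matrix. Up to dimension four, the model can be solved in polynomial time with no loss in the fit and an arbitrarily small relative loss in sparsity. From dimension five on, under Assumption 1, this takes quasi-polynomial time with exponent exactly $(K-2)/2$.

Three questions remain. The constants in our algorithm are far too large for practical use, and a usable scheme would be valuable. Our lower bound uses prescribed labels, so it does not cover the squared loss with free real values. It also concerns the guarantee (3), and does not exclude the weaker ratio guarantee for nonnegative losses when $K\ge5$.

## Appendix A. Proofs of Theorem 4 and Theorem 1

We first give the outline. Lemma 2 shows that short runs are summable over scales. Lemmas 3 and 4 show that a set with few short runs is close to the region below a graph with small second differences. Theorem 4 follows by encoding these differences. Theorem 1 follows by applying the code to each label on each wall.

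**Lemma 2.** Let $h_j=2^jh_0$ for $0\le j\le J$, and let $U^+$ be the closed $h_J$-neighborhood of $U$. Then
$$\sum_j\nu_{h_j}(U)/h_j\le C\,\mathrm{Per}(E;U^+).$$

*Proof.* At a point with run length $\ell$, the sum $\sum_j\mathbf 1[\ell\le h_j]/h_j$ is at most $2/\ell$, and it is zero if $\ell>h_J$. Integrate along a line. Each run contributes at most 2, and it contributes only if it ends on $\partial E\cap U^+$. Over all parallel lines, the number of crossings of $\partial E\cap U^+$ integrates to at most its area. ∎

**Lemma 3.** Let $Q$ be a unit cube.

(a) Suppose that for each $z\in U$, the color of $z$ occupies at most a quarter of the ball of radius $r$ about $z$. Then $|U|\le2\nu_{2r}(U)$.

(b) If $\|v\|_\infty\le3$, then $\int_{3Q}|u(z+v)-u(z)|\,dz\le C(\|v\|+\nu_1(9Q))$.

(c) For each $\eta>0$ there is $\eta'>0$ such that, if $\nu_d(9Q)\le\eta'$, then $E$ differs in $Q$ from some half-space by volume at most $\eta$.

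*Proof.* (a) For at most a quarter of the directions $\omega\in S^{d-1}$, the segment from $z$ to $z+r\omega$ has one color. Hence $\ell(z,\omega)\le2r$ for at least half of the directions.

(b) Change one coordinate at a time. If $u(z+he_i)\ne u(z)$, then $z$ is within $|h|$ of an end of its run. Runs of length at most 1 contribute at most $\nu_1(9Q)$. Each line has at most $C$ longer runs that meet $9Q$, and each of them contributes at most $|h|$.

(c) Otherwise take counterexamples with $\nu_d(9Q)\to0$. By (b) and the Kolmogorov–Riesz theorem, a subsequence converges in $L^1(Q)$ to an indicator $u_\infty$.

If $u(z+v)=u(z-v)\ne u(z)$ with $z\pm v\in Q$, then $z$ lies in a run of length at most $\sqrt d$ in direction $v$. Such pairs $(z,v)$ therefore have measure at most $C\nu_d(9Q)$. For $u_\infty$ they have measure zero.

Let $G$ be the set of interior points of $Q$ at which a given color of $u_\infty$ has density one, and take $x,y\in G$. For every $z$ near $(x+y)/2$, both points $z\pm v$ have this color for a set of $v$ of positive measure. So almost every such $z$ has this color, and a neighborhood of the midpoint lies in $G$. Taking $x=y$ shows that $G$ is open. Being open and midpoint convex, it is convex.

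The two colors thus give disjoint convex sets that cover almost all of $Q$. A hyperplane separates them, which is a contradiction. ∎

Let $c_0$ be a quarter of the minimum of 1 and the volume of the unit ball. Call a cube $B$ *pure* if one color occupies at most $c_0|B|$ of $3B$, and *mixed* otherwise. By Lemma 3(a), in a pure cube of side $h$ we have
$$\text{the rare color occupies at most }2\nu_{2h}(B)\text{ of }B.\tag{6}$$

In the next lemma $d\ge2$, points are written $(z,t)\in\mathbb R^{d-1}\times\mathbb R$, and $\operatorname{sub}g=\{(z,t):t<g(z)\}$. Distances from the base of a cube are measured in the maximum norm.

**Lemma 4.** For each $A\ge1$ there are positive constants $\eta\le c_0$, $\Lambda\ge3$ and $C$, depending only on $d$ and $A$, with the following property. Let $B$ be a cube with side $H\ge h$ and base $Z\subset\mathbb R^{d-1}$. Let $g$ be an $A$-Lipschitz function whose graph meets $3B$, and suppose that
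$$|(E\triangle\operatorname{sub}g)\cap\Lambda B|\le\eta h^d.$$
Put $\nu=\nu_{\Lambda h}(\Lambda B)$. Then there is a $C$-Lipschitz function $\tilde g$, multilinear on the cells of a translate of $h\mathbb Z^{d-1}$, with $|\tilde g-g|\le Ch$ and
$$|(E\triangle\operatorname{sub}\tilde g)\cap B|+h^{d-1}\sum_z|\tilde g(z-he_1)-2\tilde g(z)+\tilde g(z+he_1)|\le C\Big(\nu+\sqrt{\nu hH^{d-1}}\Big).\tag{7}$$
The sum is over the nodes within distance $2h$ of $Z$.

*Proof.* Scale so that $h=1$. Let $Z_r$ be the $r$-neighborhood of $Z$. Choose an interval $I$ of length at most $CH$ that contains the heights of $B$ and all heights within $2A+3$ of $g$ over $Z_4$. Take $\Lambda$ large enough that $\Lambda B$ contains the unit neighborhood of $Z_4\times I$, and that $\Lambda$ exceeds the run lengths used below. Define
$$\phi(z)=g(z)-1+\int_{g(z)-1}^{g(z)+1}u(z,t)\,dt,\qquad e(z)=\int_I\big|u(z,t)-\mathbf 1[t<\phi(z)]\big|\,dt.$$
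Note that $|\phi-g|\le1$.

*Step 1: $\int_{Z_4}e\le C\nu$.* Call a point of $Z_4\times I$ *wrong* if it lies in $E\triangle\operatorname{sub}g$ and $|t-g(z)|\ge1/2$. The open ball of radius $1/(2+2A)$ about a wrong point misses the graph of $g$. For small $\eta$, Lemma 3(a) therefore bounds the volume of the wrong points by $2\nu$. This controls the part of $e$ with $|t-g(z)|>1$.

Outside a set of $z$ of measure at most $4\nu$, the column over $z$ contains a point of $E$ at a height in $[g-1,g-\frac12]$ and a point of $E^c$ at a height in $[g+\frac12,g+1]$. Let $t_*$ be the upper end of the vertical run through the first point. On $[g-1,g+1]$, the functions $u$ and $\mathbf 1[t<t_*]$ differ only at wrong points and on vertical runs of length at most 2. Moreover, $|\phi-t_*|$ is at most the length of the set where they differ. Integrating over $z$ proves the claim.

*Step 2: second differences.* Fix a coordinate $i\le d-1$ and numbers $a,b\in(0,1]$ with $a+b\ge1$. Put $z_-=z-ae_i$, $z_+=z+be_i$, and
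$$\Delta_{i,a,b}(z)=\phi(z)-\frac{b\phi(z_-)+a\phi(z_+)}{a+b}.$$
Then $|\Delta_{i,a,b}|\le2A+2$. We claim that
$$\int_{Z_3}|\Delta_{i,a,b}|\le C\Big(\nu+\sqrt{\nu H^{d-1}}\Big).\tag{8}$$

Fix $z\in Z_3$ and suppose $\Delta=\Delta_{i,a,b}(z)>0$; the other sign is symmetric. Choose heights $t_\pm\in\phi(z_\pm)+(0,\Delta/2)$. The segment from $(z_-,t_-)$ to $(z_+,t_+)$ passes over $z$ at a height $t_0\in(\phi(z)-\Delta,\phi(z))$.

If $E$ agrees with $\operatorname{sub}\phi$ at these three points, then the middle point is in $E$ and the two ends are not. In that case $(z,t_0)$ lies in a run of length at most $C$ in the direction of the segment.

The pairs $(t_-,t_+)$ form a square of area $\Delta^2/4$. The pairs for which the agreement fails have area at most $\Delta\bar e$, where $\bar e=e(z_-)+e(z)+e(z_+)$. For the middle point, this uses that one of the two weights in $t_0$ is at least $1/2$.

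The map from $(t_-,t_+)$ to $t_0$ and the slope has Jacobian $1/(a+b)\in[\frac12,1]$, and the slope is bounded. Since $\sigma$ includes the uniform measure on the circle in the plane of $e_i$ and $e_d$, we get
$$\Delta^2/4-\Delta\bar e\le Cn(z),\qquad n(z):=\int_I\sigma\{\omega:\ell((z,t),\omega)\le\Lambda\}\,dt.$$
Thus $|\Delta|\le C(\bar e+\sqrt{n(z)})$. Now (8) follows from Step 1, the bound $\int_{Z_3}n\le\nu$, and the Cauchy–Schwarz inequality.

*Step 3: interpolation.* Choose $\xi$ uniformly in $[0,1)^{d-1}$. Let $I_i$ denote piecewise linear interpolation in coordinate $i$ at the nodes $\xi_i+\mathbb Z$, and put $\tilde g=I_1\cdots I_{d-1}\phi$. Since $|\phi-g|\le1$, this function is $C$-Lipschitz and within $C$ of $g$. We have
$$\phi-\tilde g=\sum_iI_1\cdots I_{i-1}(\phi-I_i\phi).$$
At a fixed point, $\phi-I_i\phi$ equals $\Delta_{i,a,1-a}$ with $a$ uniform in $(0,1)$. Averaging any of the positive operators $I_j$ over $\xi_j$ gives convolution with a probability density on $[-1,1]$. Hence (8) bounds $\mathbb E\int_Z|\phi-\tilde g|$. The expectation of the sum in (7) is $2\int_{Z_2}|\Delta_{1,1,1}|$, which (8) also bounds. Together with Step 1, this shows that some $\xi$ satisfies (7). ∎

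**Proof of Theorem 4**

On a unit segment, at most two runs of length greater than 1 have a part of positive length. So some initial or final subsegment agrees with $E$ outside the runs of length at most 1. If $d=1$, we round its endpoint to a multiple of $M^{-2}$, and the proof is complete. Assume from now on that $d\ge2$. Divide $Q$ into *blocks* of side $H$, and put $h=1/M=H/R$.

*A first approximation.* In each row of blocks in direction $e_1$, choose a uniformly random line parallel to $e_1$. Take the subsegment just described, round its endpoint to a multiple of $H$, and extend it across the row. This gives a union $W_0$ of blocks, described by $CH^{1-d}\log M\le CM^{d-1}$ bits. By Lemma 3(b), some choice of the lines gives
$$|(E\cap Q)\triangle W_0|\le C(H+\nu_1(9Q)).$$
If $\delta\ge H$, we take $W=W_0$.

Assume $\delta<H$. A mixed block $B$ satisfies $\iint_{3B\times3B}|u(z)-u(z')|\ge c_0^2H^{2d}$. By Lemma 3(b), there are at most $CH^{1-d}$ mixed blocks. There are also at most $CH^{1-d}$ pure blocks on which $W_0$ has the rare color. We list both kinds with $CM^{d-1}$ bits and correct the latter. By (6), the total error on pure blocks is now at most $C\delta$.

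*Mixed blocks.* Let $(\eta_1,\Lambda_1)$ be the constants of Lemma 4 for $A=\sqrt d$, and let $A_2\ge1$ be the Lipschitz constant that it returns. Let $(\eta_2,\Lambda_2)$ be its constants for $A=A_2$. Take $\Lambda=9d\Lambda_1\Lambda_2$, and let $c_1$ be a small constant.

Call a mixed block *rough* if $\nu_{\Lambda H}(\Lambda B)>c_1H^{d+1}$. The cubes $\Lambda B$ overlap boundedly, so the rough blocks have total volume at most $C\nu_{\Lambda H}(\Lambda Q)/H\le C\delta$. We leave them unchanged.

Let $B$ be any other mixed block. By Lemma 3(c), $E$ is as close as we wish to a half-space on $\Lambda_1\Lambda_2B$, provided $c_1$ is small. The boundary of this half-space meets $3B$, because $B$ is mixed. After permuting and reflecting coordinates, the half-space is the subgraph of a $\sqrt d$-Lipschitz function.

Apply Lemma 4 to the cube $\Lambda_2B$, with mesh equal to its side. We obtain an $A_2$-Lipschitz function $g$ with
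$$|(E\triangle\operatorname{sub}g)\cap\Lambda_2B|\le C\sqrt{c_1}\,H^{d+1/2}=C\sqrt{c_1}\,h^d\le\eta_2h^d.$$
Its graph meets $3B$, again because $B$ is mixed. Apply Lemma 4 a second time, now to $B$ with mesh $h$, and call the result $\tilde g_B$.

Put $\bar\nu=\nu_{\Lambda h}(\Lambda Q)/h$. There are at most $CH^{1-d}$ such blocks. By Cauchy–Schwarz, their right-hand sides in (7) sum to at most
$$C\big(h\bar\nu+h\sqrt{\bar\nu}\big)\le C(\bar\nu+h^2)\le C\delta.\tag{9}$$

*Encoding.* Translate each $\tilde g_B$ so that its nodes lie in $M^{-2}\mathbb Z^{d-1}$. Then round its node values to multiples of a power of two $\tau\in[\delta,2\delta)$. The bases of these blocks have total area at most $C$, so both changes add error at most $C\delta$.

There are at most $CH^{1-d}R^{d-1}=CM^{d-1}$ nodes. In units of $\tau$, the second differences in direction $e_1$ are integers. By (7) and (9), their absolute values sum to at most
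$$C\delta h^{1-d}/\tau+CM^{d-1}\le CM^{d-1}.$$
We write them in unary, with signs, using $CM^{d-1}$ bits.

It remains to record $\tau$, the axes and grid offset of each block, and the first two values in each row of nodes. These are at most $CM^{d-1}/R$ numbers of $C\log M$ bits each, and $\log M\le CR$.

Finally, replace the described set by the grid cubes of side $M^{-3}$ whose centers it contains. The rounded functions are $CR$-Lipschitz, so this adds error at most $CRM^{-3}\le C\delta$. ∎

**Proof of Lemma 1**

Fix the shift. Each face of a dyadic cube lies in one wall or on the outer boundary. Consider a dyadic cube, a choice of patterns for the at most $2K$ walls containing its faces, and an integer $b\le2Kp$. For these data, store the least loss of the vertices of the cube, subject to their contributing exactly $b$ to $S$. The minimum is over their labels and over the patterns of the walls inside the cube.

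Entries for a single vertex are immediate: only the at most $2K$ adjacent pattern labels and the cheapest other label matter. For a larger cube, enumerate the patterns of the $K2^{K-1}$ walls between its children and the ways of dividing $b$ among the children. There are $2^J$ shifts, so the total time after reading the input is $(pP)^C$. ∎

**Proof of Theorem 1**

Take the least admissible $M$ in Theorem 4 with $M^2\ge J+1$, and let $r$ be a power of two. Divide a wall of level $j$, viewed as a solid cube, into $r^d$ cubes of side $\rho_j=2^j/r$.

A member of $\Pi_j$ lists, for each of these cubes, at most $3^d/c_0$ pairs consisting of a label and a set. Each set is either the whole cube or a scaled copy of a decoded set from Theorem 4. A point receives the first label whose set contains it, or a default label if there is none. Each unit cell of the wall then receives its most frequent label. Lemma 1 applies with
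$$\log P\le Cr^d(\log L+M^{d-1}+\log M).\tag{10}$$

Fix $\theta$ and a $d$ dimensional coordinate slice $y$ of $\theta$. Extend $y$ to $\mathbb Z^d$ by repeated reflection, and then to $\mathbb R^d$ as a function constant on unit cells. Put $E_i=\{y=i\}$. All sets used below lie in $U^+=[-CN,CN]^d$, and
$$\sum_i\mathrm{Per}(E_i;U^+)\le C\|Dy\|_0.$$

Suppose that the edges whose lower endpoints lie in this slice cross walls of level $j$. On each cube $Q$ of side $\rho_j$ in these walls, approximate each $E_i$ as follows.

- If $Q$ is pure for $E_i$, use the empty set or $Q$. The error is bounded by (6).
- If $Q$ is mixed for $E_i$, use Theorem 4. In this case the relative isoperimetric inequality gives $\rho_j^{d-1}\le C\,\mathrm{Per}(E_i;3Q)$.

A nonempty set is needed only for labels that occupy more than $c_0|Q|$ of $3Q$. There are at most $3^d/c_0$ of these, so we obtain a member of $\Pi_j$. In both cases the error for $E_i$ on $Q$ is at most
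$$C\rho_j\Big(M^{-2}\,\mathrm{Per}(E_i;3Q)+\sum_{h\in\{1,H,1/M\}}\frac{\nu_{\Lambda h\rho_j}(\Lambda Q)}{h\rho_j}\Big),\tag{11}$$
where $\nu$ refers to $E_i$.

The mislabeled volume is at most the sum of these errors. Passing to the most frequent label in each unit cell at most doubles it. The cubes $\Lambda Q$ overlap boundedly, so the sum of (11) over $Q$ has a bound that does not depend on the shift.

Level $j$ occurs with probability at most $2^{-j}=1/(r\rho_j)$. Sum over $j$, and apply Lemma 2 for each of the three values of $h$. The expected number of mislabeled cells in the slice is at most
$$\frac Cr\Big(\frac{J+1}{M^2}+1\Big)\sum_i\mathrm{Per}(E_i;U^+)\le\frac Cr\|Dy\|_0.$$

Each jump of $\theta$ lies in $K-1$ slices. By (4), for a suitable $r\le C/\varepsilon$ there are a shift and patterns with $S(\theta,\pi)\le(1+\varepsilon)\|D\theta\|_0$.

Let $\hat\theta_s$ solve (5) with $b=(1+\varepsilon)s$. Every $\theta$ with at most $s$ jumps is feasible for this problem, and $\|D\hat\theta_s\|_0\le b$ by (4). Taking $s=\|D\theta\|_0$ gives (3) for the best of these signals. The running time follows from (10) and $M^{d-1}\le C(\log p)^{(K-2)/2}$. ∎

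## Appendix B. Proof of Theorem 2

We again begin with the outline. We force a surface to separate the bottom of the grid from its top. The surface can avoid cost only by following prescribed sheets, and its choice of sheets encodes an assignment. Each sheet carries smaller copies of the same structure, down through $J$ levels.

An unsatisfiable formula costs a fraction of order $\mu/J$ of the area at each level, and hence of order $\mu$ in total (Lemma 7). For a satisfiable formula, the slopes at different levels add like a random walk, and the cost is only of order $\mu^2$ (Lemma 6).

The labels are $0,1,2$. The symbols $M,J,\ell,\rho$ are defined afresh below. Constants $C$ never depend on $\mu$.

### B.1 Constraints and edge types

For distinct labels $i,j$, the constraint $\mathrm{may}(i,j)$ on variables $(x,y)$ says that $y=x$ or $(x,y)=(i,j)$. The constraint $\mathrm{must}(i,j)$ says in addition that $y\ne i$.

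**Lemma 5.** There is $\gamma>0$ such that a 3SAT formula of length $k$ can be turned, in polynomial time, into a system of $q\le k(\log k)^{O(1)}$ such constraints. Its constraint graph is simple, has bounded degree, and has no isolated vertices. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma q$ constraints.

*Proof.* We use the short PCP theorem (Dinur, 2007; Ben-Sasson and Sudan, 2008) and degree reduction (Papadimitriou and Yannakakis, 1991). They give, in polynomial time, a 3SAT formula with $k(\log k)^{O(1)}$ clauses in which each variable occurs a bounded number of times. It is satisfiable if the original is. Otherwise every assignment violates a constant fraction of its clauses.

Read label 0 as false and the other labels as true. Give each clause a variable whose label selects one of its literals. Forbid the pairs of values for which the selected literal is false.

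It remains to express a forbidden pair by a chain of constraints with new intermediate variables. Let $\{i,j,l\}=\{0,1,2\}$. The chain
$$\mathrm{may}(l,j),\quad\mathrm{may}(j,i),\quad\mathrm{may}(i,l)$$
allows every pair of end values except $(i,j)$. To forbid $(i,i)$, first use $\mathrm{must}(l,j)$ and then $\mathrm{must}(i,l)$. Together these send $i$ to $l$ and the other labels to $j$. Then append the chain that forbids $(l,i)$. ∎

For disjoint nonempty sets $S,S'$ of labels, let $\varphi$ equal 1 on $S$, 0 on $S'$, and $1/2$ elsewhere. An oriented grid edge $(v,w)$ of *type* $S\to S'$ has cost
$$\mathbf 1[\theta_v\ne\theta_w]-\varphi(\theta_v)+\varphi(\theta_w).$$
This is zero if $\theta_v=\theta_w$ or $(\theta_v,\theta_w)\in S\times S'$. Otherwise it lies in $[1/2,2]$. An edge without a type costs $\mathbf 1[\theta_v\ne\theta_w]$.

Write vertices as $(z,t)\in\mathbb Z^d\times\mathbb Z$, and call $t$ the vertical coordinate. Charge 1 for each bottom vertex not labeled 2 and for each top vertex not labeled 0. The sum $\mathcal E(\theta)$ of all these nonnegative costs has the form $f(\theta)+\|D\theta\|_0$, with bounded half-integer losses.

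### B.2 The instance

Theorem 26 of de Berg et al. (2018) states that, for $d\ge3$, every graph with $q$ edges and no isolated vertices is a minor of the $d$ dimensional grid of side $O(q^{1/(d-1)})$. Their proof constructs the minor in polynomial time. So we can choose $M$ with $q\le M^{d-1}\le Cq$ and draw the system in $\{1,\dots,M-1\}^d$. The variables are disjoint trees, and each constraint is a grid edge joining two of these trees.

Let $\mu$ be a small constant whose reciprocal is an integer. We assume $M\ge1/\mu$, since smaller systems can be solved directly. For $0\le j\le J$, put
$$J=M^2,\quad\rho=8M^{3d+4},\quad a_j=\rho^{j+1},\quad\ell_j=Ma_j/\mu,\quad T_j=M^{3d}a_j,\quad N=\rho M\ell_J.$$
We omit the index $j$ when the level is fixed. Note that
$$\frac{\mu}{CJ}\le\frac{qa\ell^{d-1}}{(M\ell)^d}\le\frac\mu J.\tag{12}$$

**The layout at level $j\ge1$.** Scale the drawing by $\ell$ to obtain a set $\Gamma$ in a cube of side $M\ell$. With distances in the maximum norm, define
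$$\psi(z)=a\min\{1,\ (2-8\operatorname{dist}(z,\Gamma)/\ell)_+\}.$$
This function equals $a$ within distance $\ell/8$ of $\Gamma$, and vanishes beyond distance $\ell/4$. It is piecewise affine, with slope 0 or $8\mu/M$.

Cut the tube $\{\psi>0\}$ at the midpoint of each constraint edge, by a cross section perpendicular to that edge. We call these cross sections *midplanes*. The resulting pieces are the *wires*, one for each variable.

The part of the tube that extends a length $a$ on each side of a midplane is a *gate*. It consists of two *half-gates*, each containing $a$ integer layers and belonging to one wire. Each half-gate has a *list* of labels. For the $y$ side of $\mathrm{must}(i,j)$ the list is $\{0,1,2\}\setminus\{i\}$. In all other cases it is $\{0,1,2\}$. By (12), the gates occupy a fraction at most $C\mu/J$ of the cube.

Divide the cube into subcubes of side $M\ell_{j-1}$. Call a subcube *regular* if it is at distance at least $\ell/M^4$ from the creases of $\psi$ and from the boundaries of the half-gates. In each cell of side $\ell$, these creases and boundaries lie in at most $C$ hyperplanes. So the fraction of irregular subcubes is at most $CM^{-4}$.

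On a regular subcube, $\psi$ is affine. It is also affine and nonnegative on the $\ell/M^4$-neighborhood of the subcube. Therefore, on the subcube, either $\psi=0$ or $\psi\ge8a/M^4=64T_{j-1}$.

**Tiles.** A *tile* of level $j$ is given by a half-open cube $B\subset\mathbb R^d$ of side $M\ell_j$ and an affine *base* $\xi$ with $\|\nabla\xi\|\le1$. It occupies the vertices with $z\in B$ whose *relative height* $\tau=t-\xi(z)$ satisfies $|\tau|<T_j$.

The tiles of level $J$ have base $N/2$, and their cubes partition $[0,N)^d$. A tile of level $j\ge1$ has children over every regular subcube that lies outside the gates. Their bases are those among $\xi$, $\xi+\psi$ and $\xi+2\psi$ whose slope is at most 1. Where $\psi=0$, these three coincide and give one child. The children are disjoint and lie inside their parent.

The vertices of a tile that are not in its children are divided into *bodies*:

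- the *floor*, where $\tau<0$;
- the *ceiling*, where $\tau\ge2\psi$;
- over each half-gate, a *gate body*, where $0\le\tau<2\psi$;
- over the rest of each wire, a *lower body*, where $0\le\tau<\psi$, and an *upper body*, where $\psi\le\tau<2\psi$.

At level 0 we put $\psi=0$, so there are only a floor and a ceiling.

The following edges, between bodies of the same tile, receive types. Here $S$ is the list of the half-gate concerned. No other edge has a type.

| From | To | Type |
|---|---|---|
| floor, at level 0 | ceiling | $\{2\}\to\{0\}$ |
| lower body | gate body | $\{2\}\to\{1\}$ |
| upper body | gate body | $\{0\}\to\{1\}$ |
| floor | gate body | $\{2\}\to S\setminus\{2\}$ |
| ceiling | gate body | $\{0\}\to S\setminus\{0\}$ |
| gate body on the $x$ side of $\mathrm{may}(i,j)$ or $\mathrm{must}(i,j)$ | gate body on its $y$ side | $\{i\}\to\{j\}$ |

### B.3 The two cases

**Lemma 6.** If the system is satisfiable and $\mu$ is small, then some $\theta$ has $\mathcal E(\theta)\le C\mu^2N^d$ and $\|D\theta\|_0\le CN^d$.

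*Proof.* Fix a satisfying assignment. In each tile, let $x(z)\in\{0,1,2\}$ be the value of the variable whose wire contains $z$. Put $x(z)=0$ outside the wires.

Declare the tiles of level $J$ *active*. In an active tile, the children with base $\xi+x\psi$ are active. For each $z$, put $h(z)=\xi(z)+x(z)\psi(z)$, computed in the last active tile over $z$. Label each gate body of an active tile by the value of its variable. Label every other vertex 2 if $t<h(z)$, and 0 otherwise. The top and bottom charges vanish.

*Edges that meet an active gate body.* There are no children over or next to a gate. In these columns the floor has label 2 and the ceiling has label 0. For $x=0,1,2$, the labels of the lower body, upper body and gate body are respectively
$$(0,0,0),\qquad(2,0,1),\qquad(2,2,2).$$
The assignment satisfies all lists and constraints, so all these edges cost zero. At most $Cqa\ell^{d-1}$ of them are jumps in each active tile. By (12), this gives at most $C\mu N^d$ jumps over all levels.

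*Other edges.* The function $h$ is $N/2$ plus the sum of the functions $x\psi$ of all active tiles. Each $\psi$ vanishes near the boundary of its cube. So $h$ is continuous except across the midplanes of active tiles. Its slope is at most $1+16\mu/M\le2$.

In the two columns on either side of such a midplane, the vertices outside the gate bodies are labeled by comparing $t$ with the common base $\xi$. Hence every column meets at most $C$ jumps that avoid the active gate bodies. This proves $\|D\theta\|_0\le CN^d$. It also shows that the edges meeting any one column have total cost at most $C$.

This cost is zero for a column in the interior of an active tile of level 0, where all jumps have type $\{2\}\to\{0\}$. It is also zero over a regular subcube inside an active gate, where all jumps meet a gate body. Every other column is of one of three kinds:

1. it is on the boundary of a cube of level 0;
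2. it lies in an irregular subcube at some level;
3. its chain of active tiles ends because the base $\xi+x\psi$ has slope greater than 1.

The first two kinds form a fraction at most $C/(M\ell_0)+CJM^{-4}\le C\mu^2$ of the columns.

For the third kind, choose $z$ uniformly. Let $X_j$ be $\nabla(x\psi)$ in the layout of level $j$ if $z$ is in a regular subcube outside the gates, and let $X_j=0$ otherwise. It depends only on the position of the level $j-1$ cube of $z$ within its level $j$ cube. So the $X_j$ are independent, and $\|X_j\|\le16\mu/M$.

The integral of $\nabla(x\psi)$ over a whole cube is bounded by the total discontinuity of $x\psi$ across the midplanes, which is at most $Cqa\ell^{d-1}$. The omitted subcubes form a fraction at most $CM^{-2}$. Thus (12) gives $\|\mathbb EX_j\|\le C\mu/J$. For small $\mu$, these means sum to at most $1/2$ in norm.

The slopes along the chain are the partial sums $X_J+\dots+X_j$. By Kolmogorov's maximal inequality, one of them exceeds 1 in norm with probability at most $CJ(\mu/M)^2=C\mu^2$. ∎

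**Lemma 7.** If every assignment violates at least $\gamma q$ constraints and $\mu$ is small, then every $\theta$ has $\mathcal E(\theta)\ge\gamma\mu N^d/C$.

*Proof.* Fix $\theta$ and a tile of level $j\ge1$. Say that a column *crosses* the tile if its vertices in the tile have label 2 for $\tau\le-a$ and label 0 for $\tau\ge3a$. Let $\mathcal E_{\rm tile}$ be the cost of the edges with both endpoints in bodies of this tile. We claim that
$$\mathcal E_{\rm tile}\ge\frac{\gamma\mu}{CJ}\cdot\#\{\text{columns that cross the tile}\}.\tag{13}$$

*A random copy of the system.* To *lift* a lattice path in $B$ to an integer height $y$, replace each point $z$ by $(z,\lfloor\xi(z)\rfloor+y)$. Join consecutive points by one horizontal edge and at most one vertical edge. All vertices used have relative height within 2 of $y$.

Choose the following integer points independently and uniformly:
$$\omega\in[-\ell/8,\ell/8]^d,\qquad y\in[a/4,3a/4],\qquad y'\in[4a,T/2],\qquad z_0\in B.$$
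In each half-gate $G$, choose a uniform lattice point $z_G$ of $\Gamma+\omega$. Take the following edges, with multiplicity:

1. the lifts of $\Gamma+\omega$ to the heights $y$ and $a+y$;
2. for each $G$, the vertical segment over $z_G$ between the lifts to heights $-y'$ and $y'$;
3. for each $G$, the lifts to heights $\pm y'$ of the path from $z_G$ to $z_0$ that corrects the coordinates in order.

These edges avoid the children. Indeed, $\psi=a$ on $\Gamma+\omega$, there are no children over gates, and the children lie within $T_{j-1}\le a/8$ of the relative heights $0$, $\psi$ and $2\psi$.

Every grid edge has expected multiplicity at most $C/(a\ell^{d-1})$, for the following reasons.

- In item 1, a given edge determines $d-1$ coordinates of $\omega$ and the value of $y$, up to $C$ choices.
- In item 2, the point $z_G$ is uniform on at least $a\ell^{d-1}/C$ columns.
- In item 3, a given column lies on a given path with probability at most $Ca^{1-d}$, and the height matches with probability at most $C/T$. There are $2q$ paths, and $T\ge qa(\ell/a)^{d-1}$.

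Let $X$ count the chosen edges that have positive cost. Since a positive cost is at least $1/2$,
$$\mathbb EX\le\frac{C\,\mathcal E_{\rm tile}}{a\ell^{d-1}}.\tag{14}$$

*Decoding.* Suppose that $z_0$ crosses the tile. For each variable, read the labels at the two lifts of a fixed vertex of its translated tree. Assign their common value if they agree, and assign 1 otherwise.

Attribute each chosen edge to a variable. In item 1 use the variable whose wire it lies over, choosing either one at a midplane. In items 2 and 3 use the variable of $G$.

Suppose that all edges attributed to a variable cost zero. Then the labels along item 1 are constant in its lower body, and constant in its upper body. The types $\{2\}\to\{1\}$ and $\{0\}\to\{1\}$ force the sampled part of each of its gate bodies to carry the assigned value.

Items 2 and 3 carry the labels 2 and 0 from the column $z_0$ to the floor and the ceiling next to each of these gate bodies. So the assigned value lies in $(S\cup\{2\})\cap(S\cup\{0\})=S$, where $S$ is the list of the half-gate.

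If both variables of a constraint are of this kind, the type of the edges across its midplane shows that the constraint is satisfied. Degrees are bounded, so $X\ge\gamma q/C$ whenever $z_0$ crosses the tile. Combining this with (14) and (12) proves (13).

*Summing over levels.* We may assume $\mathcal E(\theta)\le N^d/8$. Then at most a quarter of the columns contain a vertical edge of positive cost or a top or bottom charge. By (12), for small $\mu$, at most a quarter of the columns lie in a gate of some level.

Each remaining column starts with label 2 and ends with label 0. Going upward, it can change label only from 2 to 0, and only inside a tile of level 0. So it changes exactly once, and it crosses every ancestor of that tile.

Hence, at each of the $J$ levels, at least $N^d/2$ columns cross some tile. Bodies of different tiles are disjoint. Summing (13) over all tiles proves the lemma. ∎

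**Proof of Theorem 2**

Put $\varepsilon_K=\mu^2$, and let $\hat\theta$ be an $\varepsilon_K$-minimizer. If the formula is satisfiable, Lemma 6 and (3) give $\mathcal E(\hat\theta)\le C\mu^2N^d$. Otherwise Lemma 7 gives $\mathcal E(\hat\theta)\ge\gamma\mu N^d/C$. For a small enough constant $\mu$, these ranges are disjoint.

The instance can be written down in time polynomial in $k$ and $p$. Finally,
$$\log p\le CM^2\log M,\qquad M^{K-2}\le Cq\le k(\log k)^{O(1)}.\qquad∎$$

## Appendix C. Proof of Theorem 3

(a) We may assume that some entry is observed. Let $\theta^\circ$ minimize the right-hand side of (3) over $\mathbb R^V$.

Every maximal connected piece on which $\theta^\circ$ is constant contains an observation, since otherwise it could be merged with a neighbor. Its value is the mean of its observations. Changing one entry creates at most $2K$ jumps, so this value is within $\sqrt{8K\lambda}$ of each of these observations.

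Choose a rational $\iota$ with $\varepsilon\lambda/4\le p\iota^2\le\varepsilon\lambda$. Use as labels the multiples of $\iota$ within $\sqrt{8K\lambda}+\iota$ of some observation. There are polynomially many.

Rounding $\theta^\circ$ to these labels creates no jumps. By Pythagoras' theorem, it increases the loss by at most $\varepsilon\lambda/2$. If $\theta^\circ$ is not constant, this is at most $\frac\varepsilon2\lambda\|D\theta^\circ\|_0$. So it suffices to run Theorem 1 with accuracy $\varepsilon/2$, and return the better of its output and the best constant signal.

(b) We follow the usual analysis of projected gradient descent (Blumensath, 2011). Put $A=\Phi/\sqrt n$, $y=c/\sqrt n$, $F(\theta)=\|A\theta-y\|^2$ and $\delta=\varepsilon/20$. We may assume $y\ne0$.

The set $\Sigma$ of signals with at most $8s$ jumps is a union of at most $\exp(Cs\log(ep/s))$ subspaces of dimension at most $8s+1$. Apply the singular value bounds for Gaussian matrices (Vershynin, 2010, Corollary 5.35) to each subspace. With the stated probability,
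$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\qquad\text{for all }v\in\Sigma.\tag{15}$$

Start from $\theta^0=0$. Given $\theta^t$, put
$$g=\theta^t-A^T(A\theta^t-y)/(1+\delta).$$
Let $\theta^{t+1}$ be the signal $\hat\theta_s$ of Theorem 1 for the loss $\|\theta-g\|^2$. The labels are the multiples of $\iota$ that cover the range of the entries of $g$, where $\eta\|y\|^2/16\le p\iota^2\le\eta\|y\|^2/4$.

Let $\theta$ be any real signal with at most $s$ jumps. Replacing it by the rounded means of $g$ on its pieces shows that
$$\|\theta^{t+1}-g\|^2\le\|\theta-g\|^2+p\iota^2.\tag{16}$$
Expand $F$ at $\theta^t$, and use (15) and (16):
$$\begin{aligned}F(\theta^{t+1})&\le F(\theta)+2\delta\|\theta-\theta^t\|^2+(1+\delta)p\iota^2\\&\le(1+5\delta)F(\theta)+5\delta F(\theta^t)+(1+\delta)p\iota^2.\end{aligned}$$
Since $(1+5\delta)/(1-5\delta)\le1+\varepsilon$, the residual bound holds after $C\log(2/\eta)$ steps.

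Taking $\theta=0$ shows that $F(\theta^t)\le C\|y\|^2$ at every step. The coordinate vectors belong to $\Sigma$, so (15) gives $\|g\|_\infty\le C\|y\|$. Thus there are at most $C\sqrt{p/\eta}$ labels, and the running time is polynomial.

For the estimation error, put $e^t=\theta^t-\theta^*$ and
$$G=\sup\{\langle Av,w\rangle/\sqrt n:\ v\in\Sigma,\ \|v\|=1\}.$$
The vectors $e^t$ and $e^{t+1}$ lie in one of the subspaces that form $\Sigma$. So (15), and (16) with $\theta=\theta^*$, give
$$\|e^{t+1}\|\le4\delta\|e^t\|+2G+\iota\sqrt p.$$
Also $\|e^0\|\le C(\|y\|+G)$, because $\|A\theta^*\|^2=\langle A\theta^*,y-w/\sqrt n\rangle$.

Finally, take a $\frac12$-net of the unit sphere of each subspace and apply the sub-Gaussian tail bound. This gives $G\le C\Delta\sqrt{s\log(ep/s)/n}$ with the stated probability. Iterating the recursion completes the proof. ∎
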